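# A PRIMAL ALL-INTEGER ALGORITHM WITH A PSEUDOPOLYNOMIAL PIVOT BOUND OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

The primal all-integer algorithms of Young and Glover were proved finite without a bound on the number of pivots. We give a choice rule for which such a bound holds, provided that the source of a Gomory cut may be a nonnegative combination of the constraints and earlier cuts. For $n\ge4$ variables bounded by $U$, objective $c$ and coefficients at most $\Delta$, the rule makes $n^{O(n)}(U\|c\|_1\log2\Delta)^{O(1)}$ pivots with probability at least $1/2$, and its tableau entries then have polynomial length. The exponent of the second factor does not depend on $n$. For bounded problems in $n\ge4$ variables whose data are all at most $\Delta\ge n$, the worst-case length of a shortest run is $\Delta^{\Theta(n)}$.

A PRIMAL all-integer algorithm keeps a feasible integer solution and an integer tableau at every step. It selects an improving column, adjoins a Gomory cut with a unit entry in that column, and pivots on the cut. Without further rules the process need not end, as MATHIS [17] showed. YOUNG [20] and GLOVER [10] made it finite on bounded problems by means of a reference equation and a lexicographic column rule. The finiteness proofs for Glover's Rules 1–3 proceed by contradiction, and they limit neither the number of degenerate pivots nor the size of the entries.

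Later work has concentrated on better cuts. ARNOLD AND BELLMORE [1] generate cuts with the aid of a linear program, LETCHFORD AND LODI [16] use strong valid inequalities for 0-1 problems, and DEY AND RICHARD [7] strengthen Glover's cut by lifting and prove that finiteness is preserved. We know of no published pivot bound for a general primal all-integer method. Bounds are available for dual methods [2, 5, 14], and COOK, COULLARD AND TURÁN [6] showed that integer infeasibility has a cutting-plane proof whose length depends only on the dimension. Those results do not require every cut to pass through the current integer solution, nor every pivot element to be 1.

Here we obtain a bound under both requirements. We keep Glover's improving columns, his cut and his pivot. We replace his lexicographic column rule, and we allow the source equation to be a combination of equations. The bound therefore concerns the new rule, and not Rules 1–3.

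Several ingredients are borrowed. The recursion on flat directions is that of LENSTRA [15], in the cutting-plane form of reference 6. Rotating an inequality about a face follows reference 4, and halving its coefficients follows EISENBRAND AND SCHULZ [8]. The successive solutions lie on a parametric path [9], which we make nondegenerate by a variant of the isolation lemma [13, 18]. The use of a third column to shorten the Euclidean algorithm is familiar from the theory of elementary matrices [3].

## DESCRIPTION OF THE PROBLEM

THE PROBLEM is to maximize $cy$ subject to
$$Qy\le b,\qquad 0\le y_j\le U,\qquad y\in\mathbb Z^n. \tag{1}$$
The data are integers, $b\ge0$, $U\ge1$, $c\ne0$, and the entries of $Q$ and $c$ have absolute value at most $\Delta$. The initial solution is $y=0$. We discard the redundant constraints with $b_i>nU\Delta$. We also include among the constraints the inequality $cy\ge0$, which excludes no optimal solution. Put $G=U\|c\|_1$.

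Let $\bar y$ be the current solution. We always work with the displacement $v=y-\bar y$, so that the current solution is the origin. The linear relaxation of (1), in these coordinates, is called $P$. On $P$ we have $|v_i|\le U$ and $|c(v)|\le G$.

A *form* is a homogeneous linear function of $v$ with integer coefficients. An all-integer tableau is determined by $\bar y$ and by its nonbasic variables $t_1,\dots,t_n$, which are a basis of the lattice of forms. Its *columns* are the dual basis $d_1,\dots,d_n$ of $\mathbb Z^n$. A constraint $a(v)\le a_0$ appears in the tableau as the equation
$$x=a_0+\textstyle\sum_j a(d_j)(-t_j),\qquad x\ge0 .$$
The tableau is dual feasible if $c(d_j)\le0$ for all $j$, and $\bar y$ is then optimal.

## THE PRIMAL ALL-INTEGER ALGORITHM

THE ALGORITHM starts from $t_j=y_j$ and repeats the following instructions.

1. If the tableau is dual feasible, stop. Otherwise select $s$ with $c(d_s)>0$.
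2. Select as source a nonnegative combination $a(v)\le a_0$ of the constraints and earlier cuts such that $a(d_s)>0$ and $\bar y+\theta d_s$ is feasible, where $\theta=\lfloor a_0/a(d_s)\rfloor$.
3. Adjoin the Gomory cut
$$\theta+\textstyle\sum_j\lfloor a(d_j)/a(d_s)\rfloor(-t_j)\ge0 \tag{2}$$
and pivot on it in column $s$.

This is the Rudimentary Primal Algorithm of reference 10, apart from the combination permitted in instruction 2. Write (2) as $\theta+u\ge0$. The pivot replaces $\bar y$ by $\bar y+\theta d_s$ and $t_s$ by $u$, and it transforms the columns by
$$d_s'=-d_s,\qquad d_j'=d_j+u(d_j)\,d_s\quad(j\ne s). \tag{3}$$
It is *degenerate* if $\theta=0$.

**THEOREM 1.** *Let $n\ge4$ and $0<\delta<1$. With the randomized Rule 4 below, the algorithm always terminates with an optimal solution of (1). With probability at least $1-\delta$ it makes at most*
$$n^{O(n)}\,\big(U\,\|c\|_1\,\delta^{-1}\log2\Delta\big)^{O(1)}$$
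*pivots, and all tableau entries have binary length polynomial in $n$ and $\log(U\Delta/\delta)$. The implied constants are absolute.*

A problem with $n<4$ can be padded with variables constrained to be zero. Some restriction on $n$ is necessary, as the last section shows.

We use three abbreviations. A number or form is *small* if its magnitude is bounded by a polynomial in $n,U,\|c\|_1,1/\delta$. It is *short* if its binary length is bounded by a polynomial in $n$ and $\log(U\Delta/\delta)$. A count is *polynomial* if it is bounded by a polynomial in $n,U,\|c\|_1,1/\delta,\log2\Delta$. These polynomials must not grow as the run proceeds, and we verify this where it matters.

Let $K\subseteq P$ be the polytope defined by the constraints and the cuts recorded so far. A cut that is already implied by $K$ is not recorded. We call a form $u$ a *cut for* a polytope if $u>-1$ on it. Then $u\ge0$ at the integer points of that polytope.

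**LEMMA 1.** *Suppose that $c(d_s)>0$, that $\theta\ge0$ is an integer with $\theta d_s\in K$, and that $u$ is a form with $u(d_s)=-1$ and $u>-\theta-1$ on $K$. Then the algorithm may pivot on $\theta+u\ge0$ in column $s$.*

*Proof.* The maximum $\beta$ of $-u$ on $K$ lies in $[\theta,\theta+1)$. By linear programming duality, $-u\le\beta$ is a nonnegative combination of at most $n$ recorded inequalities. With this source, scaled to integers, (2) is $\theta+u\ge0$. ∎

**LEMMA 2.** *Let $\psi$ and $u$ be forms, with $\psi\ge0$ on a polytope $R$. Suppose that these forms and the inequalities defining $R$ have length at most $B$. Then there is an integer $M\ge0$, of length polynomial in $n$ and $B$, such that $u+M\psi>0$ at every vertex of $R$ where $\psi>0$.*

*Proof.* By Cramer's rule the vertices have polynomial length, however many inequalities there are. ∎

Thus any of the properties "$u>-\theta-1$", "$u\ge0$" and "$u>0$ except at the origin" passes from $u$ on the face $\psi=0$ to $u+M\psi$ on $R$.

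## CHANGING THE TABLEAU BY DEGENERATE PIVOTS

IN THIS SECTION we show that any cut for $K$ can be brought into the system, although each pivot must have a unit element and an improving column. We first disregard the constraints. A *flip* of a lattice basis at position $s$ replaces $d_s$ by $-d_s$ and each other $d_j$ by $d_j+k_jd_s$, with arbitrary integers $k_j$. It is *improving* if $c(d_s)>0$ beforehand.

**LEMMA 3.** *Let $L$ be a lattice of rank $N\ge3$ and $c$ an integer-valued linear function on it. Suppose that one basis contains a vector with $c>0$ and that a second basis contains a vector with $c<0$. Then improving flips lead from the first basis to the second, up to order, and flip every position at least once. Their number, and the lengths of all vectors that occur, are polynomial in the length of the data.*

*Proof.* Scale $c$ so that $c(L)=\mathbb Z$.

*Reaching the value 1.* Suppose $c(d_1)=\alpha>1$. Some other value, say $c(d_2)$, is not divisible by $\alpha$. Flip at 1, choosing $k_2$ so that the new value $\alpha'$ of $c(d_2)$ lies in $(0,\alpha)$. Then $\gcd(\alpha,\alpha')\le\alpha/2$.

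The multiples of $\alpha$ modulo $\alpha'$ are the multiples of this gcd. We may therefore choose $0\le k_3<\alpha'$ in the same flip so that the new $c(d_3)$ is congruent modulo $\alpha'$ to some $\alpha''$ with $0<\alpha''\le\alpha/2$. A flip at 2 then makes $c(d_3)=\alpha''$. All other multipliers are zero.

This pair of flips does not increase $\max_j|c(d_j)|$, and its multipliers are polynomial in that maximum. After $O(\log\alpha)$ such pairs, some basis vector $\rho$ has $c(\rho)=1$.

*Moving among such bases.* Describe a basis containing $\rho$ by its *frame* $(\rho;b_2,\dots,b_N)$, where $b_j=d_j-c(d_j)\rho$. The $b_j$ are a basis of $L\cap\ker c$. A flip at $\rho$ can produce any basis consisting of $-\rho$ and vectors $b_j+k_j\rho$.

Fix $j$, and flip so as to obtain $b_j+\rho$ and, for $i\ne j$, the vectors $b_i-k_i\rho$. Take $b_j+\rho$ as the new $\rho$. The effect on the frame is
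$$\rho\to\rho+b_j,\qquad b_j\to b_j,\qquad b_i\to b_i+k_ib_j\quad(i\ne j). \tag{4}$$
Perform (4) once for each $j$ with all $k_i=0$. Together with the next flip, this uses every position.

Operations (4) include all elementary transformations of the $b_i$. By the polynomial reduction to Hermite form [11], they lead to any prescribed basis of $L\cap\ker c$ in polynomially many steps with multipliers of polynomial length. The sign of the determinant is adjusted by reordering, since $N-1\ge2$.

It remains to place $\rho$. Apply (4) with index $j$, adding $kb_j$ to $b_i$. Then apply it with index $i$ and zero multipliers, and then with index $j$, subtracting $kb_j$ from $b_i$. This restores all the $b$'s and adds $b_i+(k+2)b_j$ to $\rho$. Repeating with $i$ and $j$ interchanged, we can add to $\rho$ any integer combination of $b_i$ and $b_j$. Hence every frame can be reached.

*Reaching the second basis.* Apply the first step to the second basis and the function $-c$. This yields a basis containing a vector $-\rho$ with $c(\rho)=1$. That basis arises by one improving flip from a frame, and so it can be reached. Finally undo, in reverse order, the flips made for $-c$. Each is undone by a flip that is improving for $c$. ∎

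An *anchor* is a form that is positive on $K\setminus\{0\}$. We call a tableau *ready* if its nonbasic forms are nonnegative on $K$, one of them is an anchor, and some column other than that of the anchor has $c>0$.

**THEOREM 2.** *Let $n\ge4$ and let the tableau be ready. Let $T^*$ be a lattice basis of cuts for $K$ that includes an anchor, and suppose that a column of $T^*$ other than that of the anchor has $c<0$. Then degenerate pivots lead to $T^*$, and each cut used either is nonnegative on $K$ or belongs to $T^*$. The number of pivots and the lengths of the entries are polynomial in $n$ and in the largest length occurring in $K$, $c$ and the two bases.*

*Proof.* First suppose that the two bases have the same anchor $a$. Their other columns are bases of $L=\mathbb Z^n\cap\ker a$, which has rank at least 3. Apply Lemma 3.

By (3), each flip prescribes a form $u$ with $u(d_s)=-1$, up to a multiple of $a$. At the last flip in a given position, choose the corresponding member of $T^*$. At every other flip, use Lemma 2 to choose the multiple so that $u\ge0$ on $K$. Lemma 1 permits all these pivots.

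For the general case we use the following *completion*. Suppose that $a$ is an anchor, that $(a,u)$ is part of a lattice basis, and that $c\notin\operatorname{span}(a,u)$. Since $n-2\ge2$, we can extend the pair to a basis $(a,u,t_3,\dots,t_n)$ in which $c$ has a positive coefficient on $t_3$ and a negative one on $t_4$. Adding multiples of $a$ to $t_3,\dots,t_n$ makes these forms nonnegative on $K$ and preserves the two signs.

Now let the anchors be $a$ and $a^*$. Neither is proportional to $c$, by the hypotheses on the columns. Choose a lattice basis of forms whose first three members generate a lattice containing $a,a^*,c$, and let $e$ be its fourth member. By Lemma 2, $a'=e+Ma$ is an anchor for suitable $M$. Both $(a,a')$ and $(a',a^*)$ are parts of lattice bases, and neither span contains $c$. Complete both pairs, and apply the first case three times, with the anchors $a$, $a'$ and $a^*$. ∎

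**THEOREM 3.** *Let $n\ge4$, let the tableau be ready, and let $u$ be a cut for $K$. Suppose that $u$, the tableau and the recorded inequalities are short. Then polynomially many degenerate pivots with short entries make $u\ge0$ a consequence of the recorded inequalities, and leave a tableau that is ready or dual feasible. If any pivot is made, the length of the final tableau is bounded in terms of $K,c,u$ alone. If $u$ is a negative multiple of $c$, the final tableau is dual feasible.*

*Proof.* The case $u=0$ is trivial. Suppose that $u$ is a positive multiple of $c$. Its validity at $y=0$ gives $c\bar y=0$, so $u\ge0$ is the constraint $cy\ge0$ and nothing need be done.

Otherwise divide $u$ by the gcd of its coefficients; it remains a cut. The origin is a vertex of $K$, so the sum of the slacks of $n$ independent inequalities that are tight there is an anchor $a_0$. Choose $e$ as in the preceding proof for the three forms $a_0,u,c$, and take an anchor $a^*=e+Ma_0$.

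If $u$ is not proportional to $c$, let $T^*$ be the completion of $(a^*,u)$. If $u$ is a negative multiple of $c$, extend $(a^*,u)$ to a basis by any short forms that are nonnegative on $K$; this basis is dual feasible. In both cases Theorem 2 applies. The only cut that has to be recorded is $u$. ∎

## DERIVING CUTS THROUGH THE CURRENT SOLUTION

BY THEOREM 3 we may now specify cuts without attending to the pivots that introduce them. To keep lengths from accumulating, we compute the cuts from a *working system* $R$ with $K\subseteq R\subseteq P$. A cut for $R$ is also a cut for $K$. Some cuts are *temporary* and are soon dropped from $R$, although they remain recorded in $K$. The others are *permanent*.

**LEMMA 4.** *Let $W\ge1$ and $M\ge1$ be integers, and let $f,\psi$ be forms. Suppose that $\psi\ge0$, $f\ge-W$ and $f+M\psi\ge0$ on a polytope. Then $O(W\log2M)$ successive cuts of the type $f+M'\psi$, with $M'<M$, yield $f+W\psi\ge0$.*

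*Proof.* If $M>W$, put $M'=\max(W,\,M-\lceil M/W\rceil+1)$. Then
$$f+M'\psi=\frac{M'}{M}(f+M\psi)+\frac{M-M'}{M}f>-1 ,$$
so this form is a cut. Either $M'=W$ or $M'\le(1-1/(2W))M$. ∎

In particular, suppose that $\psi\ge0$ and $f\ge-W$ on $R$, and that $f>-1$ on the face $\psi=0$. Lemma 2 supplies a first cut $f+M\psi$, and Lemma 4 continues to $f+W\psi\ge0$. We call this a *descent*. Its last inequality is permanent, and the earlier ones are dropped from $R$ when it ends.

A form $g$ is a *pin* if $|v_i|\le Ug(v)$ on $R$ for every $i$. For the rest of this section $g$ is a small pin, $H$ is a small integer with $|g|\le H$ on $P$, and $D=nU$. Thus $\|v\|_1\le Dg(v)$ on $R$.

Given a form $u\neq0$, let $J\ge1$ be least with $2^J\ge\|u\|_\infty$. Define
$$u^0=u,\qquad u^i=\lceil2^{-i}u\rceil+Dg\quad(1\le i\le J),$$
where the coefficients are rounded separately. Since $\lceil\xi\rceil-2\lceil\xi/2\rceil\in\{-1,0\}$ for real $\xi$, we have on $R$
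$$u^i\ge2^{-i}u,\qquad u^J\ge0,\qquad u^i\ge2u^{i+1}-3Dg. \tag{5}$$

**LEMMA 5.** *Let $u,\psi$ and the inequalities of $R$ be short. Suppose that $\psi\ge0$ on $R$ and that $u$ is a cut for the face $F=R\cap\{\psi=0\}$. Then polynomially many cuts yield $u+k\psi\ge0$ on $R$, for an integer $0\le k\le6DH\|u\|_\infty$. The lengths of the permanent cuts are bounded in terms of $u,\psi,g,D,H$, independently of $R$.*

*Proof.* We may assume $u\ne0$. Put $W=3DH$ and $k_J=0$. Suppose that $u^{i+1}+k_{i+1}\psi\ge0$ on $R$. By (5), the form $u^i+2k_{i+1}\psi$ is at least $-W$ on $R$ and exceeds $-1$ on $F$. A descent gives $u^i+k_i\psi\ge0$ with $k_i=2k_{i+1}+W$. Finally $k_0=W(2^J-1)$. ∎

We refer to Lemma 5 as *applying $u$ on the face $F$*. Afterwards $u\ge0$ holds on $F$.

We also need the flatness theorem of KANNAN AND LOVÁSZ [12]. It states that a convex body in $\mathbb R^k$ containing no integer point has width $O(k^2)$ with respect to some nonzero integral linear form. Fix an integer $A=O(n^2)$ that exceeds this bound by at least 1 for all $k\le n$.

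The two procedures below call each other. Each is given a rational subspace $S$ and a form $\psi$ that vanishes on $S$, is nonnegative on $R$, and satisfies $F:=R\cap\{\psi=0\}=R\cap S$. If a procedure returns a point, all pending calls end and return that point.

**Sweep.** We are also given forms $\mu,\ell$ and integers $h\ge1$ and $\alpha\le\alpha'$. On $F$ we assume $0\le\mu<h+1$ and $\ell\ge\alpha\mu$. The procedure either returns a point or establishes $\ell\ge\alpha'\mu$ on $F$.

List the reduced fractions in $[\alpha,\alpha']$ with denominator at most $h$. Consecutive fractions $p/q<p'/q'$ satisfy $p'q-pq'=1$ and $q+q'\ge h+1$. Put
$$\varphi=q\ell-p\mu,\qquad \varphi'=q'\ell-p'\mu,\qquad\text{so that}\qquad\mu=q'\varphi-q\varphi'.$$
We pass from $\varphi\ge0$ on $F$ to $\varphi'\ge0$ on $F$ as follows.

(a) Apply $\varphi$ on $F$, obtaining $\varphi+k\psi\ge0$ on $R$. Put $\psi'=\varphi+(k+1)\psi$ and $S'=S\cap\ker\varphi$, and call Search on $(S',\psi')$. If it returns no point, the face $\psi'=0$ has become $\{0\}$.

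(b) Apply $\varphi'$ on that face. This gives $\varphi'+k'\varphi\ge0$ on $F$. Also $\varphi'\ge-\mu/q\ge-(h+1)$ on $F$. Apply on $F$ the cuts of Lemma 4, to reach $\varphi'+(h+1)\varphi\ge0$.

(c) For $i=h+1,\dots,1$, apply $\varphi'+(i-1)\varphi$ on $F$. To see that this is a cut, recall that $\varphi'+i\varphi\ge0$ on $F$. A point of $F$ with $\varphi'+(i-1)\varphi\le-1$ would therefore have $\varphi\ge1$ and $\varphi'\le-1$. It would follow that $\mu\ge q+q'\ge h+1$, which is excluded.

**Search.** This procedure either returns a primitive integer vector in $P\cap S$ or reduces $F$ to $\{0\}$.

(a) If $g$ vanishes on $S$, then $F=\{0\}$ already. Otherwise let $\gamma$ be the least positive value of $g$ on $S\cap\mathbb Z^n$. Let $\mu$ be a form equal to $g/\gamma$ on $S$, and put $h=\lfloor H/\gamma\rfloor$. Consider the slice $Z=P\cap S\cap\{\mu=1\}$. If it is empty, go to (d). Otherwise $h\ge1$.

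(b) Relax every constraint of $P$ by $1/2$, which adds no integer point, and let $Z^+$ be the corresponding slice. If $Z^+$ contains an integer point, return it; it is primitive because $\mu=1$ there. Otherwise $\dim S\ge2$, and the flatness theorem gives a form $\ell$ that is nonconstant on $S\cap\{\mu=1\}$ and has width at most $A-1$ on $Z^+$.

Add to $\ell$ an integer multiple of $\mu$ so that $0\le\ell<A$ on $Z$. Since $P$ is convex and contains the origin,
$$0\le\ell<A\mu\quad\text{on }F\cap\{\mu\ge1\}. \tag{6}$$

(c) Form the sequence $\ell^i$ of (5). Each $\ell^i$ is nonnegative on $F\cap\{\mu\ge1\}$, and $\ell^J\ge0$ on $F$. If $\ell^{i+1}\ge0$ on $F$, then $\ell^i+3D\gamma\mu\ge0$ on $F$.

For $j=3D\gamma,\dots,1$, apply $\ell^i+(j-1)\mu$ on $F$. This form is nonnegative where $\mu\ge1$, and it is at least $-\mu>-1$ elsewhere on $F$, so it is a cut. Descending in $i$, we arrive at $\ell\ge0$ on $F$. Now call Sweep with $\alpha=0$ and $\alpha'=A$.

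(d) At this stage $\mu<1$ on $F$, either by convexity and the emptiness of $Z$, or by (6). Apply $-\mu$ on $F$. Then $g=0$ on $F$, and so $F=\{0\}$.

**THEOREM 4.** *Let $g$ be a small pin, let $f$ be a small form, and let the inequalities of $R$ be short. Then at most $n^{O(n)}$ times polynomially many cuts achieve one of the following.*

*(i) The inequality $f\ge0$ holds on $R$.*

*(ii) A primitive integer vector $r\in P$ is found, together with a positive combination of $f$ and $g$ that is nonnegative on $R$ and vanishes at $r$. In particular $f(r)<0$.*

*All the cuts are short, and the permanent ones have a length bound independent of the earlier cuts in $R$.*

*Proof.* Call Sweep with $S=\mathbb R^n$, $\psi=0$, $\mu=g$, $\ell=f$, $h=H$, $\alpha=-U\|f\|_1$ and $\alpha'=0$. Its hypothesis holds because $g$ is a pin. If a point is returned while the fraction $p/q<0$ is being treated, then $qf-pg$ is the combination required in (ii). Otherwise (i) holds. The number of fractions in this outermost call is small.

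*Number of calls.* Consider the Sweep inside a Search with parameter $h$. It treats at most $Aq$ fractions with denominator $q$. For each of them, $\dim S'=\dim S-1$, and $q$ divides $\mu$ on $S'\cap\mathbb Z^n$. The inner Search thus has parameter at most $h/q$.

We claim that a Search in dimension $k$ generates at most $(2A+1)^k\max(1,h)^3$ calls of Search, itself included. This follows by induction from
$$1+\sum_{q\le h}Aq\,(2A+1)^{k-1}(h/q)^3\le(2A+1)^kh^3 .$$
The total number of calls is therefore $n^{O(n)}$ times a small number.

*Lengths.* We use Euclidean norms. Each subspace $S$ is the common kernel of the forms $\varphi_1,\dots,\varphi_k$ of the pending Sweeps, where $k\le n+1$. A linear function that is integral on $S\cap\mathbb Z^n$ and has norm $\nu$ on $S$ extends to a form of norm at most $\nu+\sum\|\varphi_i\|$. Indeed, take any integral extension and subtract suitable integer multiples of the $\varphi_i$. We choose $\mu$ and $\ell$ in this way.

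The norm of $\mu$ on $S$ is at most $\|g\|$. The slice $Z^+$ contains a ball of radius $1/(2n\Delta)$ within $S\cap\{\mu=1\}$, so $\ell$ has norm at most $n\Delta A$ on $S\cap\ker\mu$. Moreover $|\ell|<A$ at a point of $Z$, and such a point has norm at most $nU$. Hence the norm of $\ell$ on $S$ is at most $A\Delta$ times a small number.

Since $q\le H$ and $|p|\le AH$ in the inner Sweeps, each level multiplies $1+\sum\|\varphi_i\|$ by at most $A^2\Delta$ times a small number. Thus all the forms $\mu,\ell,\varphi,\varphi'$ are short. By Lemma 5 so are $k$ and $k'$, and hence also the forms $\psi$, each of which is built in at most $n+1$ steps.

Consequently every form applied on a face is short, with a bound that does not involve the earlier cuts. By Lemma 5 the same is true of the permanent cuts. Temporary cuts are computed from permanent ones, so they are short as well.

Finally, each Search, and each fraction of a Sweep, applies polynomially many forms on faces. Each application takes polynomially many cuts. ∎

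## MOVING TO A BETTER SOLUTION

THE NEXT LEMMA makes a step along an edge and restores both a ready tableau and a pin.

**LEMMA 6.** *Let $n\ge4$. Suppose that the nonbasic forms are nonnegative on $R$, and that these forms and the inequalities of $R$ are short. Let $r=d_n$ satisfy $c(r)\ge1$ and $|r_i|\le U$. Let $\varphi$ be a small form with $\varphi(r)=0$ and $\varphi\ge0$ on $R$, such that the face $\varphi=0$ of $R$ lies on the line $\mathbb Rr$. Let $\theta$ be the largest integer with $\theta r\in P$.*

*Then two pivots move $\bar y$ to $\bar y+\theta r$ and give a short ready tableau. After polynomially many further cuts, $(G+1)\varphi-c$ is a pin.*

*Proof.* On the face $\varphi=0$ we have $-t_n>-\theta-1$. By Lemma 2, some $u=-t_n+M\varphi$ exceeds $-\theta-1$ on $R$. Put
$$a=u+\textstyle\sum_{j<n}k_jt_j,\qquad k_j\ge1 .$$
Pivot on $\theta+a\ge0$ in column $n$, as Lemma 1 allows. By (3), $c(d_j')$ increases with $k_j$. We can therefore choose short $k_j$ such that $0<c(d_1')<c(d_2')$.

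At the new solution, $u'=a-\sum_{j<n}t_j$ is a cut for $R$, and $u'(d_1')=-1$. Pivot on it in column 1, and keep it in $R$ temporarily. The independent forms $t_1,\dots,t_{n-1},u'$ are now nonnegative on $R$, so their sum $a$ is an anchor. Column 2 has become $d_2'-d_1'$, which is improving. The tableau is thus ready.

The face $\varphi=0$ now consists of points $-\sigma r$ with $\sigma\ge0$. Each of the $2n$ forms $\pm v_i-Uc$ is nonnegative on this face and is at least $-U(G+1)$ on $R$. Descents give
$$\pm v_i-Uc+U(G+1)\varphi\ge0\qquad(i=1,\dots,n),$$
which is the assertion. We then drop $u'$ from $R$. ∎

## DETERMINING A REFERENCE FORM

LEMMA 6 requires each edge of the path to be exposed by a small form. We arrange this by choosing at random a form $w$, which takes over the role of Glover's reference equation.

Call $w$ *generic* if it is not proportional to $c$ and has the following property. For every real $\lambda$, the feasible integer points that minimize $w-\lambda c$ either are collinear or all have the same objective value.

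**LEMMA 7.** *Suppose that the coefficients of $w$ are independent, and that each is uniform on a set of $N$ integers. Then $w$ fails to be generic with probability at most $[\,n(6U+1)(G+1)^3+1\,]/N$.*

*Proof.* The probability that $w$ is proportional to $c$ is at most $1/N$. If the other property fails, there are affinely independent minimizers $y^1,y^2,y^3$ whose objective values $\gamma_1,\gamma_2,\gamma_3\in\{0,\dots,G\}$ satisfy $\gamma_1\ne\gamma_2$. Put
$$z=(\gamma_2-\gamma_3)y^1+(\gamma_3-\gamma_1)y^2+(\gamma_1-\gamma_2)y^3 .$$
Then $z\ne0$ and $wz=0$. Choose $j$ with $z_j\ne0$.

Let $m_i(w)$ be the minimum of $wy$ over the feasible integer points with $cy=\gamma_i$. This minimum is attained at $y^i$, so that
$$(\gamma_2-\gamma_3)m_1+(\gamma_3-\gamma_1)m_2+(\gamma_1-\gamma_2)m_3=0. \tag{7}$$
Fix $j$, the $\gamma_i$, and all coefficients of $w$ except $w_j$. Each $m_i$ is then a concave piecewise linear function of $w_j$ with slopes in $\{0,\dots,U\}$. Together the three functions have at most $3U$ breakpoints.

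Away from these breakpoints, the slope of $m_i$ is the $j$th coordinate of every minimizer, so the left side of (7) has slope $z_j\neq0$. Each of the at most $3U+1$ intervals therefore contains at most one offending value of $w_j$. Counting the breakpoints, at most $6U+1$ values offend. Now sum over $j$ and the $\gamma_i$. ∎

## THE CHOICE RULE

WE CONTINUE the numbering of the rules in reference 10. Every cut called for in a descent or in Theorem 4 is introduced by means of Theorem 3. The algorithm stops whenever the tableau becomes dual feasible.

*Rule 4:*

(i) If the initial tableau is not dual feasible, number the variables so that $c_n>0$. Apply Lemma 6 with $r$ the $n$th unit vector and $\varphi=v_1+\dots+v_{n-1}$. Let $g_0$ be the resulting pin.

(ii) Let $N=\lceil[\,n(6U+1)(G+1)^3+1\,]/\delta\rceil$, and draw $\omega$ uniformly from $\{1,\dots,N\}^n$. Put $w=(nUN+1)g_0+\omega$ and $g=w$.

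(iii) Apply Theorem 4 to $f=-c$. In case (i) of that theorem, introduce the cut $-c$ and stop. Otherwise take the vector $r$ that it returns, and put $\varphi=c(r)w-w(r)c$.

(iv) Apply Theorem 4 to each of the $2n$ forms
$$f=\pm\big(c(r)v_i-r_ic\big)+2UG\varphi .$$

(v) Pass by Theorem 2 to a tableau with $d_n=r$, and apply Lemma 6. Put $g=(G+1)\varphi-c$ and return to (iii).

If $w$ is proportional to $c$, or if step (iv) returns a point, continue instead with Glover's Rule 1. For this purpose adjoin a reference equation that bounds the sum of the current nonbasic variables.

*Justification of Rule 4 (proof of Theorem 1).* On $R$ we have $|\omega|\le nUNg_0$, and so $w\ge g_0$. Hence $w$ is a small pin. By Lemma 7 it is generic with probability at least $1-\delta$.

At each visit to (iii), $g$ is a combination of $w$ and $c$ with a positive coefficient on $w$. If a vector $r$ is returned, then $c(r)\ge1$. Theorem 4 also gives a combination of $w$ and $c$, with a positive coefficient on $w$, that vanishes at $r$ and is nonnegative on $R$. This combination is a positive multiple of $\varphi$, so $\varphi\ge0$ on $R$.

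Since $|r_i|\le U$, the form $\varphi$ is small, with a bound depending only on $U,w,c$. The same holds for the next $g$ and for the forms in (iv). These bounds do not grow from one visit to the next.

Suppose that $w$ is generic. The solutions $\bar y$ and $\bar y+r$ both minimize $w-(w(r)/c(r))c$, and their objective values differ. Hence every integer point of $P$ with $\varphi=0$ lies on $\mathbb Rr$, where the forms of (iv) vanish. Every other integer point of $P$ has $\varphi\ge1$, while $|c(r)v_i-r_ic(v)|\le2UG$ on $P$. The forms of (iv) are therefore nonnegative at all integer points of $P$, and step (iv) returns no point.

Whenever (iv) returns no point, the face $\varphi=0$ of $R$ lies on $\mathbb Rr$. Because $g$ is a pin, it lies on the nonnegative ray.

We next construct the tableau for (v). Let $t_1$ be $\varphi$ divided by the gcd of its coefficients. Extend it to a basis $t_1,\dots,t_{n-1}$ of the forms that vanish at $r$, and choose $t_n$ with $t_n(r)=1$. By Lemma 2, adding multiples of $t_1$ to the other forms makes $t_2,\dots,t_{n-1}$ nonnegative on $R$ and makes $t_n$ positive on $R\setminus\{0\}$. Adding a further multiple of $t_1$ to $t_n$ subtracts that multiple of $r$ from $d_1$, and so makes $c(d_1)<0$. Theorem 2 and Lemma 6 now apply, with $\theta\ge1$.

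Each execution of (v) raises the objective value by at least 1. Thus (iii) is visited at most $G+1$ times. If the rule passes to Rule 1, it does so from a feasible all-integer tableau of a bounded problem, and finiteness follows from reference 10. In all cases the run ends with a dual feasible tableau.

It remains to count the pivots when $w$ is generic. The permanent cuts have a common short bound: those of Theorem 4 by its statement, and those of Lemma 6 because they are small. The tableau in (v) and the cuts $a,u'$ of Lemma 6 are computed from permanent inequalities. Every other temporary cut is computed from permanent inequalities and at most one current cut $u'$. Hence all inequalities recorded in $K$ have a common short bound.

The tableaux left by Theorem 3 and Lemma 6 then have a common short bound too. By Theorem 2, so do the tableaux between them. The source equations are short, since they come from basic dual solutions in Lemma 1.

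Each visit to (iii) involves at most $2n+1$ applications of Theorem 4 and one of Lemma 6. Each resulting cut costs polynomially many pivots, as does the change of tableau in (v). This gives the bound of Theorem 1. ∎

Since generic forms exist, every problem (1) with $n\ge4$ has a run that obeys the bound with $\delta=1/2$.

Theorem 1 counts pivots, and step (b) of Search is the only choice that is not a polynomial-time computation. It can be replaced by the polynomial algorithm of reference 19, Section 18.4, which finds either an integer point of a rational polytope or an integral direction of width $2^{O(n^2)}$. The proof is unchanged with this value of $A$, since $\log A$ is still polynomial. For generic $w$, the whole algorithm then runs in time $2^{O(n^3)}$ times a polynomial in $U,\|c\|_1,1/\delta$ and the input length.

## TWO EXAMPLES

THE FOLLOWING bounds hold for every way of making the choices in instructions 1 and 2.

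**THEOREM 5.** *(a) For $n\ge3$ and each integer $\Delta\ge3$ there is a problem with $\|c\|_1=1$, with all entries of $Q$ and $b$ at most $\Delta$ in absolute value, and with $Qy\le b,\ y\ge0$ implying $y_j\le2\Delta^{n-2}$, on which every run makes at least $\Delta^{n-2}$ pivots.*

*(b) For each integer $\Delta\ge4$ there is a problem with $n=2$, $U=2$, $\|c\|_1=1$ and coefficients at most $\Delta$, on which every run makes more than $\Delta/2$ pivots.*

*Proof.* In both examples the origin is optimal, so every pivot is degenerate. By (2), each cut is then a form $u$ with $u>-1$ on the relaxation defined by the constraints and all previous cuts.

(a) Maximize $y_3$ subject to $y\ge0$ and
$$-2(y_1-y_2)+3y_3\le2,\qquad 2(y_1-y_2)+y_3\le2,$$
$$y_1\le\Delta+\Delta y_4,\qquad y_4\le\Delta+\Delta y_5,\quad\dots,\quad y_n\le\Delta .$$
For $n=3$ the second line is just $y_1\le\Delta$. The stated bound on the variables follows by substitution. The first line gives $y_3\le1$, with equality only if $y_1-y_2=1/2$. Hence $y_3=0$ at all feasible integer points.

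The first two unit vectors are feasible, so every cut has coefficients $u_1,u_2\ge0$. The relaxation contains the points
$$y(\sigma)=(\sigma+\tfrac12,\ \sigma,\ 1,\ \Delta^{n-3},\dots,\Delta),\qquad0\le\sigma\le\Delta^{n-2}-1 .$$
We claim that those with $\sigma\ge k$ survive the first $k$ cuts. Let $u$ be the next cut. If $u_1=u_2=0$, then $u$ is an integer greater than $-1$ at the surviving points, and it removes none of them. Otherwise $u(y(\sigma))$ has slope at least 1 and exceeds $-1$ at $\sigma=k$, so it is nonnegative for $\sigma\ge k+1$. This proves the claim. A dual feasible tableau implies $y_3\le0$, and so requires that none of these points survive.

(b) Maximize $y_1$ subject to $y\ge0$, $y_1\le\Delta y_2$, $y_1+\Delta y_2\le\Delta$ and $y_1\le2$. The feasible integer points are $(0,0)$ and $(0,1)$. The first cut is $ky_2-y_1$ for some integer $k$, and the point $(2,2/\Delta)$ forces $k>\Delta/2$.

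From then on there is at most one improving column. Write the successive candidates as $(p_i,q_i)$, starting from $(k,1)$. By (3), $p_iq_{i+1}-p_{i+1}q_i=1$, and the cut that produces $(p_{i+1},q_{i+1})$ is $p_{i+1}y_2-q_{i+1}y_1$. Its validity at $(0,1)$ gives $p_{i+1}\ge0$, and hence $q_{i+1}\ge1$. The ratio $p_i/q_i$ therefore falls by $1/(q_iq_{i+1})\le1$ at each pivot. It starts at $k$ and must reach 0. ∎

Part (a) shows that the polynomial dependence on $U$ in Theorem 1 cannot be made polylogarithmic. Part (b) shows that Theorem 1 fails for $n=2$ without padding. Together with Theorem 1, part (a) also determines the order of the exponent when only the size of the data is prescribed.

**COROLLARY.** *Let $n\ge4$ and $\Delta\ge3$. Consider the problems in which $b\ge0$, the system $Qy\le b,\ y\ge0$ is bounded, and all entries of $Q,b,c$ are at most $\Delta$ in absolute value. Each of them has a run of $(n\Delta)^{O(n)}$ pivots, and some of them have no run of fewer than $\Delta^{n-2}$ pivots. For $\Delta\ge n$, the worst-case length of a shortest run is thus $\Delta^{\Theta(n)}$.*

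*Proof.* By Cramer's rule we may take $U=n!\,\Delta^n$ in Theorem 1. The lower bound is Theorem 5(a). ∎

We have not determined whether Theorem 1 holds for $n=3$ without padding, whether $\|c\|_1$ can be replaced by its logarithm, or whether a comparable bound holds when every source is a single row of the original tableau.
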